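# Faster Balancing of Profits and Costs on Trees above a Profit Threshold

Claude

*Autonomous unpublished manuscript*

We study the trade-off between the cost and the profit of a rooted subtree in a tree with $n$ edges, positive integer edge costs, and positive integer vertex profits. Coene, Filippi, Spieksma, and Stevanato approximate all efficient points, within a factor $1+\epsilon$ in both objectives, in $O(n^2\epsilon^{-1}\log P_{\rm tot})$ time, where $P_{\rm tot}$ is the total profit. We give a randomized scheme that works on every tree and achieves this guarantee for all efficient points of profit at least $\delta P_{\rm tot}$ in $\tilde O(n+\delta^{-1}\epsilon^{-3/2})$ time. It covers the whole efficient set in $\tilde O(n+\ell\epsilon^{-3/2})$ time, where $\ell$ is the number of vertices with a leaf child. Subtrees are returned in implicit form, and $\tilde O$ hides logarithmic factors, including those in the numerical data. Under the Strong Exponential Time Hypothesis, neither $\delta^{-1}$ nor $\ell$ can be replaced by a smaller power. An exponent below $3/2$ would yield the same exponent for bounded monotone $(\min,+)$-convolution.

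**Keywords:** biobjective optimization; tree knapsack; approximation scheme; Lagrangian relaxation; $(\min,+)$-convolution

## 1. INTRODUCTION

Suppose that each edge of a rooted tree has a cost and each vertex offers a profit. We wish to select a connected part of the tree, containing the root, that is both cheap and profitable. Since these aims conflict, the object of interest is the set of efficient cost–profit pairs. The problem also models a salesman who chooses his customers on a tree network: his best tour through a subtree costs twice as much as the subtree.

Coene et al. [12] showed that finding all efficient points is as hard as solving a knapsack problem for all capacities. Their main result, Theorem 4 of [12], is a fully polynomial time approximation scheme (FPTAS) in the sense of Papadimitriou and Yannakakis [17]. It builds on the dynamic program of Johnson and Niemi [15] and takes $O(n^2\epsilon^{-1}\log P_{\rm tot})$ time. Angelelli et al. [3] treat single-objective variants.

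Later work reduced the dependence on $n$ in related problems. For trees with equal costs, Backurs et al. [5] gave nearly linear algorithms, and Mucha et al. [16] obtained $\tilde O(n/\epsilon)$ time. Ashvinkumar [4] recently approximated restricted shortest paths, within $1+\epsilon$ in both objectives, in nearly linear time. The dynamic program of [15] is a path problem in a network of linear size. On general networks, however, a running time of the form $\tilde O(n+\epsilon^{-O(1)})$ is excluded by the Strong Exponential Time Hypothesis (SETH) [1].

Running times of this additive form are known for the simplest trees. A line leads to a Pareto sum of two lists, which Gokaj et al. [14] approximate by bounded monotone $(\min,+)$-convolution. A star leads to the knapsack problem. For the latter, with both objectives relaxed, Chen et al. first obtained $\tilde O(n+\epsilon^{-7/4})$ time [9]. They then matched the exponent of bounded monotone convolution [10], for which Chi et al. [11] had achieved $3/2$. The result of [10] is the closest to ours. Its proof orders the items by efficiency and regroups them by arithmetic structure, which the precedence constraints of a tree do not permit.

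We reach the exponent $3/2$ on arbitrary trees, for the efficient points that collect a fixed fraction of the total profit. Our algorithms are randomized, and the results are:

- an $\tilde O(n+\delta^{-1}\epsilon^{-3/2})$ scheme for all efficient points of profit at least $\delta P_{\rm tot}$, which is our main contribution;
- an $\tilde O(n+\ell\epsilon^{-3/2})$ scheme for the whole efficient set when $\ell$ vertices have a leaf child;
- an $\tilde O(n+\epsilon^{-3/2})$ scheme for the whole efficient set of any tree, if an additive profit loss of $\epsilon P_{\rm tot}$ is accepted;
- reductions that explain the factors $\delta^{-1}$ and $\ell$ and the exponent $3/2$.

For example, with constant $\delta$ and $\epsilon=1/n$, the bound of [12] is cubic in $n$, a bound of order $n/\epsilon$ would be quadratic, and ours is $\tilde O(n^{3/2})$. The improvement does not extend to every range of the parameters. For the whole efficient set of an arbitrary tree our bound is $\tilde O(n\epsilon^{-3/2})$, which, ignoring logarithms, beats [12] only when $\epsilon>n^{-2}$. On stars we match the exponent $3/2$ and do not improve it.

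The main difficulty is the accumulation of rounding errors. When $m$ pieces of a tree are combined, the usual analysis needs each piece $m$ times more accurately than the result. We instead keep several Lagrangian tables for each piece, using finely spaced multipliers only with coarsely spaced profits. An exchange argument shows that all but a few pieces of a solution can be taken from these tables, so that few roundings count. The argument is in the spirit of the Shapley–Folkman lemma [19], and it uses no additive combinatorics.

Section 2 fixes the notation and the convolution routine. Section 3 contains the reductions, the scheme, and some special cases. Section 4 concludes.

## 2. PROBLEM DEFINITION

Let $T$ be a tree with root $0$ and $n\ge1$ other vertices. Costs and profits are positive integers, except that the root has no profit. Their totals are $C_{\rm tot}$ and $P_{\rm tot}$. We charge each edge to its lower endpoint, so that every set $S$ of nonroot vertices has a cost $c(S)$ and a profit $p(S)$. The set is a *feasible subtree* if $S\cup\{0\}$ is connected.

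The pair $(\gamma,\pi)=(c(S),p(S))$ of a feasible subtree is *efficient* if no feasible subtree is better in one objective and at least as good in the other. A feasible subtree $S'$ is an *$\epsilon$-approximation* of $(\gamma,\pi)$ if
$$c(S')\le(1+\epsilon)\gamma\qquad\text{and}\qquad p(S')\ge\pi/(1+\epsilon).$$

**SubtreeE($\delta$).** Given $0<\epsilon\le1$ and $0\le\delta\le1$, find a family of feasible subtrees containing an $\epsilon$-approximation of every efficient point with $\pi\ge\delta P_{\rm tot}$.

Theorem 4 of [12] concerns $\delta=0$. Each subtree is reported by its exact cost and profit, together with a pointer from which its vertices can be listed in $\tilde O(n)$ time.

A *leaf* is a vertex without children, and $\ell$ is the number of vertices with a leaf child. Thus $\ell=1$ for a star rooted at its center, and $\ell\le2$ for a line. The notation $\tilde O$ hides powers of $\log M$, where $M=2P_{\rm tot}C_{\rm tot}/\epsilon$. *With high probability* means with probability at least $1-M^{-a}$, for any prescribed constant $a$.

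The $(\min,+)$-convolution of sequences $A$ and $A'$ is $\mu_t=\min_i(A_i+A'_{t-i})$. We use the following result of Bringmann, Dürr, and Polak [8, Theorem 7], which extends [11]:

*The $(\min,+)$-convolution of two nondecreasing sequences of length at most $\lambda$, with entries in $\{0,\dots,V\}$, can be computed with high probability in $\tilde O(\lambda\sqrt V)$ time.*

Repetition gives the error probability we require. The next lemma adds standard scaling and the random isolation of witnesses; compare [2, 7].

**Lemma 1.** *Let $0<\eta\le1$ with $1/\eta=\tilde O(1/\epsilon)$. Let $A,A'$ be nondecreasing sequences of length at most $\lambda=O(1/\eta)$, whose entries are nonnegative integers of $\tilde O(1)$ bits. In $\tilde O(\lambda\eta^{-1/2})$ time one can find, with high probability, for every $t$ an index $i$ such that $A_i+A'_{t-i}\le(1+\eta)\mu_t$.*

**Proof.** Put $q=\lceil4/\eta\rceil$. For $R=1,2,4,\dots$, until $R$ exceeds every sum of two entries, replace each entry $a$ by $\lceil q\min\{a,2R\}/R\rceil$. Denote the rounded sequences by $\hat A,\hat A'$ and their convolution by $\hat\mu$.

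If $R/2<\mu_t\le R$, then $\hat\mu_t\le q\mu_t/R+2<2q$. A pair attaining $\hat\mu_t$ therefore contains no truncated entry, and its true value is at most $\mu_t+2R/q\le(1+\eta)\mu_t$. If $\mu_t=0$, such a pair has true value zero. So it suffices to find pairs attaining $\hat\mu_t$.

For an index set $Q$, convolve the sequences $2\hat A_i+i+[i\notin Q]$ and $2\hat A'_i+i$. Both are nondecreasing and have entries $O(1/\eta)$. The result at $t$ equals $2\hat\mu_t+t$ exactly when $Q$ contains a minimizing index.

Draw $Q$ at random with each of the densities $1,\frac12,\dots,2^{-\lceil\log_2\lambda\rceil}$. For each $t$, one of these densities isolates a single minimizing index with constant probability. Applying the test to the members of $Q$ with a given binary digit equal to one reveals that index digit by digit. We repeat this $O(\log M)$ times and keep, for each $t$, the valid pair of least true value. ∎

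## 3. PROBLEM SUBTREEE($\delta$)

Subsection 3.1 examines which running times can be expected. Subsection 3.2 describes a dynamic program of small depth, and Subsection 3.3 evaluates it approximately. Subsection 3.4 collects three special cases.

### 3.1. Complexity

Abboud et al. [1] prove the following direct-OR theorem. Under SETH, for any constants $a,\zeta>0$, one cannot decide in $\tilde O(m^{1+a-\zeta})$ time whether at least one of $m$ subset sum instances is solvable, where each instance has $O(\log m)$ numbers and target $O(m^a)$. We take SETH to include randomized algorithms. Part (a) below is a direct application of this theorem, and part (b) is similar to the link between Pareto sums and convolution in [14].

**Theorem 1.**

*(a) Under SETH, there are no constants $0<\xi<1$ and $b>0$ for which SubtreeE($\delta$) can be solved in $\tilde O(n+\delta^{-(1-\xi)}\epsilon^{-b})$ time or in $\tilde O(n+\ell^{1-\xi}\epsilon^{-b})$ time.*

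*(b) If SubtreeE($1/2$) on a line can be solved in $\tilde O(n+\epsilon^{-\beta})$ time, where $\beta\ge1$, then two nondecreasing sequences of length $m$ with entries in $\{0,\dots,m\}$ can be convolved in $\tilde O(m^\beta)$ time.*

**Proof.** (a) Take $m\ge2$ instances with $a=\xi/b$. Let their targets be $\tau_i$, put $\tau=\max_i\tau_i$, and discard numbers larger than $\tau$. Give the root one child for each instance, with cost and profit $3\tau-\tau_i$. Below this child place one leaf for each number of the instance, with that number as its cost and profit.

Every feasible subtree has equal cost and profit, so its point is efficient. Two children of the root together cost at least $4\tau$. Hence $(3\tau,3\tau)$ is attained exactly when some instance is solvable. For $\epsilon=1/(4\tau)$, any $\epsilon$-approximation of this point attains it. With $\delta=3\tau/P_{\rm tot}$, each of $n$, $\ell$, and $1/\delta$ is $\tilde O(m)$. Either running time would thus be $\tilde O(m)$, a contradiction.

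(b) For a sequence $A_0,\dots,A_{m-1}$, attach a path to the root. Its first vertex has profit $2m$ and cost $A_0+1$. The following vertices have profit $1$ and costs $A_i-A_{i-1}+1$. Do the same for $A'$.

The least cost of profit $4m+t$ is $\mu_t+t+2$, which increases strictly with $t$. These points are therefore efficient. Their profits exceed $P_{\rm tot}/2$ and their coordinates are below $6m$. With $\epsilon=1/(7m)$ they must all be reported exactly. ∎

### 3.2. A Dynamic Program of Small Depth

We describe the dynamic program as an acyclic *circuit*. Each gate $g$ stands for a nonempty family of vertex sets, called its *solutions*.

- An *input* gate has a given list of solutions.
- A *union* gate $g_1\cup g_2$ has the solutions of both of its children.
- A *sum* gate $g_1+g_2$ has all sets $S_1\cup S_2$, with $S_1$ from $g_1$ and $S_2$ from $g_2$. Its children involve disjoint sets of vertices.

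Inputs have height zero, and every other gate has height one more than its higher child. Let $D\ge1$ bound the heights, and let $P_g$ be the largest profit of a solution of $g$.

The function $s\mapsto\min_S(c(S)-sp(S))$, taken over the solutions of $g$, is concave and piecewise linear for $s\ge0$. We choose one solution for each linear piece and call these the *extreme solutions* of $g$.

The construction below combines two known devices. One is Bringmann's color coding [6]. The other is the heavy path decomposition [18]; see [5, 13] for the use of such decompositions with convolution on trees.

**Lemma 2.** *Let $1\le B\le M$ be a power of two. In $\tilde O(n)$ time one can build a circuit, and list the extreme solutions of all its gates, such that:*

*(a) every solution of the output gate is a feasible subtree, and with high probability these solutions attain all efficient points of profit at most $B$;*

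*(b) $D=\tilde O(1)$;*

*(c) $\sum_g\min\{B,P_g\}=\tilde O(\min\{\ell B,P_{\rm tot}\})$.*

**Proof.** We first build a gate $L_v$ that selects among the leaf children of a vertex $v$. Ignore leaves of profit above $B$. Class $i$ consists of the leaves with profit in $(B2^{-i-1},B2^{-i}]$. Distribute this class at random over $2^i$ groups.

Let $r=\Theta(\log M)$. Partition each group at random into $r^2$ buckets, and do this $r$ times independently. A bucket is an input whose solutions are the empty set and its single leaves. Sum the buckets of each partition, take the union over the $r$ partitions, and finally sum over all groups and classes. We use balanced binary trees of gates and omit empty groups and buckets. An empty sum is the input $\{\emptyset\}$.

A set $S$ with $p(S)\le B$ has fewer than $2^{i+1}$ leaves of class $i$. A given one shares its group with $r$ others with probability at most $2^r/r!$. A partition separates at most $r$ given leaves with probability at least $1/2$. Thus, except with probability $n(2^r/r!+2^{-r})$, every $L_v$ can select exactly the leaves that $S$ selects below $v$. There are at most $P_{\rm tot}+1$ efficient points, so a union bound applies.

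A group of class $i$ has $O(r^3)$ gates, each with $P_g\le r^2B2^{-i}$. It follows that the values $P_g$ in the circuit of $L_v$ sum to $\tilde O(B)$.

Next, call a vertex *key* if it is the root, has a leaf child, or has at least two children. There are at most $2\ell$ key vertices, and they form a tree under the ancestor relation. The *stem* of a key vertex $v$ is the path from its nearest key ancestor, excluded, down to $v$. The root has an empty stem. Every nonroot vertex is a leaf or lies on exactly one stem.

Let the input $E_v$ list the initial segments of the stem, including the empty one. Let the input $W_v$ list only the whole stem. Among the children of $v$ in the tree of key vertices, let $v'$ have the most descendants, and call the others *light*. Define
$$Y_v=W_v+L_v+\sum_{u\text{ light child of }v}G_u,\qquad G_v=E_v\cup(Y_v+G_{v'}),\tag{1}$$
omitting $G_{v'}$ if $v$ has no such child. Then $G_0$ satisfies (a).

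We realize (1) with small depth. The sum defining $Y_v$ is a balanced tree. For a maximal path $v_1,\dots,v_q$ with $v_{i+1}=v_i'$, put
$$Y[a,b]=\sum_{i=a}^bY_{v_i},\qquad H[a,b]=\bigcup_{i=a}^b\bigl(Y[a,i-1]+E_{v_i}\bigr).$$
Then $G_{v_1}=H[1,q]\cup Y[1,q]$. Splitting each interval at its midpoint $d$ gives
$$Y[a,b]=Y[a,d]+Y[d+1,b],\qquad H[a,b]=H[a,d]\cup\bigl(Y[a,d]+H[d+1,b]\bigr).$$

A path from the root passes $O(\log n)$ light children. Hence the depth is $\tilde O(1)$, and each input lies below $\tilde O(1)$ gates. Each vertex occurs in $\tilde O(1)$ inputs, so $\sum_gP_g=\tilde O(P_{\rm tot})$. Outside the circuits $L_v$ there are $O(\ell)$ gates, which gives the other bound in (c).

Finally, a sum or union has at most as many extreme solutions as its two operands together. By (1) and the identity $H[a,b]=E_{v_a}\cup(Y_{v_a}+H[a+1,b])$, each gate equals an expression that uses every input below it at most once. Its number of extreme solutions is thus at most the total length of those inputs. Over all gates this is $\tilde O(n)$. Each gate has at most two parents, so merging the lists from the bottom up takes $\tilde O(n)$ time. ∎

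### 3.3. An FPTAS for SubtreeE($\delta$)

Fix $B$ and the circuit of Lemma 2. Let $J$ be the least positive integer for which
$$N=2^J\ge K/\epsilon,\qquad\text{where}\quad K=(2J+2)(D+1)(6J+14).$$
Put $X=2N$ and $\eta=1/(6DX)$. Both $N$ and $1/\eta$ are $\tilde O(1/\epsilon)$.

We measure profit in units of $B/N$ and allow profit to be discarded. A *point of $g$* is a pair $(x,y)$ such that
$$0\le x\le Np(S)/B\quad\text{and}\quad y=c(S)\qquad\text{for some solution }S\text{ of }g.$$
The point of a solution itself is the one with nothing discarded. The points of a sum gate are exactly the sums of points of its two children, and the points of a union gate are those of its children. The *base point* of $g$ is $(0,y)$, where $y$ is the least cost of a solution of $g$.

For each *order* $j=0,\dots,J$ we use the spacing $\Lambda=2^{j-1}$ and a set $\Sigma_j$ of multipliers. Let $s_{\min}=1/(2X^2)$, and let $s_{\max}$ be the least power of two that is at least $2C_{\rm tot}$. The set $\Sigma_j$ consists of the numbers $(1+i2^{-j})2^e$ in $[s_{\min},s_{\max}]$, with integers $e$ and $0\le i<2^j$. It has $\tilde O(2^j)$ members, and consecutive members have ratio at most $1+2^{-j}$.

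Given $j$ and $s\in\Sigma_j$, write $\phi(x,y)=y-sx$. To *thin* a finite nonempty set $R$ of points, with largest first coordinate $\bar x$, compute
$$A_i=\min\bigl\{y+s\max\{0,i\Lambda-x\}:(x,y)\in R,\ x>(i-1)\Lambda\bigr\}\tag{2}$$
for $i=0,\dots,\lceil\min\{X,\bar x\}/\Lambda\rceil$. For a minimizer $(x,y)$, keep the point $a_i=(\min\{x,i\Lambda\},y)$. Its first coordinate lies in $((i-1)\Lambda,i\Lambda]$, and $A_i=\phi(a_i)+si\Lambda$. The sequence $A$ is nonnegative. It is also nondecreasing, because raising $i$ shrinks the set in (2) and does not lower the objective.

**Algorithm Lagrangian-DP**

1. (Lagrangian tables) For each $j$ and $s\in\Sigma_j$, define tables $R_g$ from the bottom up. Call $g$ *narrow* if $NP_g/B\le\Lambda$, and *wide* otherwise.

   (a) If $g$ is narrow, $R_g$ consists of the point of one extreme solution minimizing $\phi$. It is computed only when a wide parent needs it.

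   (b) If $g$ is a wide input or union gate, obtain $R_g$ by thinning the points of its list, or the union of the tables of its children.

   (c) If $g$ is a wide sum gate, thin the tables of its children, obtaining $a_i,A_i$ and $a'_i,A'_i$. For each $t$, choose $i$ by Lemma 1 and put $a_i+a'_{t-i}$ in $R_g$. For $t\le2$, choose an exact minimizer instead.

2. (Quota tables) Call a point of $g$ *stored* if it is the base point, the point of an extreme or listed solution, or a member of some table $R_g$. From the bottom up, form the following candidates for $g$:

   - its stored points;
   - for a union gate, the points $(i,F_{g'}(i))$ of both children $g'$;
   - for a sum gate, one point $(t,F_{g_1}(i)+F_{g_2}(t-i))$ for each $t$, chosen by Lemma 1.

   For $i=0,1,\dots,N$, let $F_g(i)$ be the least cost of a candidate with $x\ge i$, as long as there is one.

3. (Output) Return the empty subtree and the solutions behind the entries of $F_g$ at the output gate.

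Every computed point carries the true profit of a solution behind it, and pointers to the points from which it was formed. All first coordinates are multiples of $1/(2B)$, and all multipliers are multiples of $s_{\min}/N$. After scaling, Lemma 1 is therefore applied to integers of $\tilde O(1)$ bits.

**Theorem 2.** *Algorithm Lagrangian-DP takes $\tilde O(n+\min\{\ell,P_{\rm tot}/B\}\,\epsilon^{-3/2})$ time. With high probability, for every efficient point $(\gamma,\pi)$ with $\pi\le B$, it returns a feasible subtree $S$ with*
$$c(S)\le(1+\epsilon)\gamma\qquad\text{and}\qquad p(S)\ge\pi-\epsilon B.$$

**Proof.** We begin with the running time. Put $w_g=(N/B)\min\{B,P_g\}$. A wide gate has $w_g\ge\Lambda$. Its table and those of its children have $O(w_g/\Lambda)$ entries. The table of a narrow child is found by binary search among its extreme solutions.

For a wide input we prepare, once per order, the convex hull of the listed points in each interval $((i-1)\Lambda,i\Lambda]$ and the least cost to the right of that interval. Each value (2) then needs one binary search.

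Thus one table of a wide gate takes $\tilde O(w_g2^{-j}\eta^{-1/2})$ time. There are $\tilde O(2^j)$ multipliers of order $j$, so Step 1 takes $\tilde O(n+\eta^{-1/2}\sum_gw_g)$ time. The same bound holds for Step 2, since $F_g$ has at most $w_g+1$ entries and the convolution is trivial when $w_g<1$. Lemma 2(c) gives the stated time.

For the approximation guarantee, assume that Lemma 2(a) and all calls to Lemma 1 succeed. A *derivation* is a tree of gates obtained from one gate by repeatedly expanding a sum gate into both children, or a union gate into one child. Its unexpanded gates are its *terminals*. If each terminal is given one of its points, their sum is a point of the top gate. Conversely, every point of a gate is such a sum for a derivation whose terminals are inputs.

**Claim 1.** *Fix $j$ and $s$, and let $z=(x,y)$ be a point of $g$ with $x\le X$. If $g$ is a wide union gate, assume that $z$ lies in the table of a child. If $g$ is a wide sum gate, assume that $z$ is a sum of points from the tables of its two children. Then $R_g$ contains a point $z'=(x',y')$ with*
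$$|x'-x|\le2^j\qquad\text{and}\qquad\phi(z')\le\phi(z)+2\eta(y+sx).$$
*The error term is needed only at wide sum gates.*

At a narrow gate, all first coordinates lie in $[0,\Lambda]$ and the table point minimizes $\phi$. At a wide input or union gate, take $i=\lceil x/\Lambda\rceil$. By (2), $A_i\le y+s(i\Lambda-x)$, so $a_i$ has the required properties.

At a wide sum gate, let $i_1,i_2$ be the indices obtained in this way for the two summands, and let $t=i_1+i_2$. Then
$$A_{i_1}+A'_{i_2}\le\phi(z)+st\Lambda\le y+2s\Lambda.$$
Let $z'$ be the point chosen for $t$. Both $x$ and $x'$ lie in $((t-2)\Lambda,t\Lambda]$. If $t\le2$, then $\phi(z')\le\phi(z)$. If $t\ge3$, then $x>\Lambda$ and $\phi(z')\le\phi(z)+\eta(y+2s\Lambda)$. This proves Claim 1.

Repeated use of Claim 1 may move a point far from where it started. It does so in small steps, however, and all intermediate points are available to us.

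**Claim 2.** *Let $z=(x,y)$ be a point of $g$ with $2<x\le N$, and let $0\le j\le J$. Define the offset of a point $(x',y')$ as $u=x'-x+2$. There are numbers $0\le s\le s'\le(1+2^{-j})s$ and a sequence of points of $g$, called a chain of order $j$, such that:*

*(i) consecutive offsets differ by at most $2^j$;*

*(ii) the first point is stored and has negative offset;*

*(iii) the last point has nonnegative offset, and it is stored unless its offset exceeds $N$;*

*(iv) every point of the chain satisfies*
$$y'\le y+\max\{su,s'u\}+(y+1)/X.\tag{3}$$

For each $s\in\Sigma_j$ we define a *run* starting at $z$. Write $z$ as the sum over a derivation whose terminals are inputs. Visit the gates of this derivation by increasing height. At each gate, replace its current point by the table point of Claim 1. The current point of a noninput gate is the sum of the points chosen for its children in the derivation. After every replacement the total is again a point of $g$. The run is the sequence of these totals, and we stop it early if the first coordinate exceeds $X$. Its steps change the offset by at most $2^j$. It ends at a stored point or at an offset above $N$.

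Put $E=s+y/X$. We show by induction that the replacements at any one positive height raise $\phi$ by at most $E/D$; those at height zero do not raise it. Let $(x'',y'')$ be the total before a height is treated. By the induction hypothesis,
$$y''+sx''=\phi(x'',y'')+2sx''\le y+E+2sX\le3XE.$$
The points replaced at this height are disjoint summands of $(x'',y'')$. Their error terms thus sum to at most $6\eta XE=E/D$, as required. Consequently every point of the run satisfies
$$y'\le y+s(x'-x+1)+y/X\le y+su+y/X.\tag{4}$$

For $s=s_{\max}\ge2y$, the first inequality and $y'\ge0$ give $x'-x+1\ge-1$. This run therefore ends with $u\ge0$.

We also define a run for $s=0$. It lowers $x$ to zero in steps of at most one and then moves to the base point. It satisfies (4) and ends with $u=2-x<0$.

Hence $\{0\}\cup\Sigma_j$ has consecutive members $s<s'$ whose runs end at a negative and a nonnegative offset, respectively. Reverse the first run and append the second. If $s>0$, this is the required chain. If $s=0$, then $s'=s_{\min}$. All offsets are at most $X+N+2\le2X$, so $s'u\le1/X$, and (3) holds with both multipliers set to zero. This proves Claim 2.

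We now use chains of all orders together. A move along a coarse chain is compensated along successively finer ones.

**Claim 3.** *Let $z_0,\dots,z_{2J+2}$ be points of given gates, with sum $(x,y)$ and $x\le N$. They can be replaced by points of the same gates, at least one of them stored, whose sum $(x',y')$ satisfies*
$$x-(6J+12)\le x'\le x,\qquad y'\le y+(y+J+3)/X.$$

If some point has first coordinate at most $2$, we replace it by the base point. Otherwise, take a chain of order $0$ for $z_0$, and chains of order $j$ for $z_{2j+1}$ and $z_{2j+2}$, for $j=0,\dots,J$. Let $I_i=[s_i,s'_i]$ be the interval of multipliers of chain $i$. Exchanging the names of $z_0$ and $z_1$ if necessary, assume $s_0\ge s_1$.

Call $\max\{s_iu,s'_iu\}$ the *price* of moving $z_i$ to a chain point of offset $u$. Such a move changes the first coordinate by $u-2$. By (3), it suffices to move at most $J+3$ points so that one becomes stored, the prices have nonpositive sum, and the offsets have sum in $[-4J-6,0]$.

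We use two facts about a chain $i$ of order $j$. First, let $t\ge0$. If the first offset is at most $-t$, then some offset lies in $[-t-2^j,-t]$. If the last offset is at least $t$, then some offset lies in $[t,t+2^j]$. Second, for every $\sigma\in I_i$,
$$\max\{s_iu,s'_iu\}\le\sigma u+\sigma2^{-j}|u|.\tag{5}$$

If the first offset of chain $0$ is at least $-4J-4$, we move $z_0$ there and are done. So assume that it is smaller.

Call a chain of order $j$ *short* if one of its two ends has $|u|\le2^j$. Such an end is stored. Chains of order $J$ are short, because all offsets exceed $-N$. Let $k\ge1$ be the least index such that chain $k$ is short or $I_1\cap\dots\cap I_k=\emptyset$. Let $d$ be the order of chain $k$.

CASE $I_1\cap\dots\cap I_k\ne\emptyset$. Choose $\sigma$ in this intersection, and move $z_k$ to an end with $|u|\le2^d$. By (5), the price is at most $\sigma(u+1)$.

CASE $I_1\cap\dots\cap I_k=\emptyset$. Then $k\ge2$, and $I_k$ lies on one side of the nonempty interval $I_1\cap\dots\cap I_{k-1}$. Let $\sigma$ be the endpoint of this interval facing $I_k$. It is the corresponding endpoint of some $I_i$ with $1\le i<k$. We may therefore write $\{i,k\}=\{a,b\}$ with $s'_b\le\sigma\le s_a$.

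Let $t$ be the smaller of the absolute first offset of chain $a$ and the last offset of chain $b$. Then $0\le t\le N$, so an end attaining $t$ is stored. Move $z_a$ to an offset in $[-t-2^d,-t]$ and $z_b$ to an offset in $[t,t+2^d]$, using that end for one of them. The two offsets have a sum of absolute value at most $2^d$. Since $s'_b\le\sigma\le s_a$, each price is at most $\sigma$ times the offset.

In both cases one point is now stored. The sum $\rho$ of the offsets used satisfies $|\rho|\le2^d$, and the prices sum to at most $\sigma(\rho+1)$. Moreover, $\sigma$ lies in $I_1$ and in every $I_i$ with $1\le i<k$.

For $j=d-1,\dots,0$ we reduce $|\rho|$ from at most $2^{j+1}$ to at most $2^j$. Chains $2j+1$ and $2j+2$ precede $k$, so they are not short, and at least one of them is unused. Put $t=\min\{|\rho|,2^j\}$. Move the point of an unused one to an offset in $[-t-2^j,-t]$ if $\rho\ge0$, and in $[t,t+2^j]$ otherwise. The new sum satisfies $|\rho|\le2^j$. By (5), the price of this move is at most $\sigma(u+2)$.

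At the end $|\rho|\le1$, and the prices sum to at most $\sigma(2J+2)$. Since $\sigma\le s'_1\le2s_1\le2s_0$, this is at most $s_0(4J+4)$. Finally, move $z_0$ to an offset in $[-4J-5,-4J-4]$, at a price of at most $-s_0(4J+4)$. At most $J+3$ points have moved, and all requirements hold. This proves Claim 3.

We can now finish the proof of the theorem. The efficient point $(0,0)$ is returned. For any other efficient point with $\pi\le B$ we have $\gamma\ge1$, and $(N\pi/B,\gamma)$ is a point of the output gate. Start a derivation with this gate as its only terminal, and declare it *open*. Repeat the following round.

- While at least $2J+3$ terminals are open, apply Claim 3 to that many of them, and close one whose point is stored.
- Close each remaining open terminal that is an input. Expand each of the others, splitting its point among the new terminals, which are open.

No terminal is open after $D+1$ rounds. Each round starts with at most $4J+4$ open terminals. With $Q=(2J+2)(D+1)$, there are thus at most $Q$ applications of Claim 3 and at most $2Q$ final terminals. The total first coordinate never increases, so Claim 3 is always applicable.

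Let $(x_e,y_e)$ be the final points. Each is a stored point, possibly with some profit discarded, so its gate has $F(\lfloor x_e\rfloor)\le y_e$. Induction up the derivation, using Step 2, shows that at the output gate
$$F\Bigl(\sum_e\lfloor x_e\rfloor\Bigr)\le(1+\eta)^D\sum_ey_e.\tag{6}$$

The index in (6) is at least $N\pi/B-(6J+12)Q-2Q=N\pi/B-K$. The solution behind this entry therefore has profit at least $\pi-KB/N\ge\pi-\epsilon B$.

Each application of Claim 3 multiplies the total cost plus $J+3$ by at most $1+1/X$. As $Q\le X$ and $\gamma\ge1$,
$$\sum_ey_e\le\gamma+\frac{2Q}{X}(\gamma+J+3)\le\Bigl(1+\frac{Q(J+4)}N\Bigr)\gamma.$$
Since $(1+\eta)^D\le1+1/X$, the right side of (6) is at most $(1+K/N)\gamma\le(1+\epsilon)\gamma$. ∎

Our main result follows by varying $B$. For $\delta=0$ we read $1/\delta$ as infinity.

**Theorem 3.** *SubtreeE($\delta$) can be solved, with high probability, in*
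$$\tilde O\bigl(n+\min\{\ell,1/\delta\}\,\epsilon^{-3/2}\bigr)$$
*time. The output consists of $\tilde O(1/\epsilon)$ subtrees, represented by pointers.*

**Proof.** Apply Theorem 2, with $\epsilon/4$ in place of $\epsilon$, for every power of two $B$ with $\max\{1,\delta P_{\rm tot}\}\le B<2P_{\rm tot}$. There are $\tilde O(1)$ such values, and each has $P_{\rm tot}/B\le1/\delta$.

A nonzero efficient point with $\pi\ge\delta P_{\rm tot}$ satisfies $B/2<\pi\le B$ for one of them. The subtree returned for it has cost at most $(1+\epsilon)\gamma$ and profit at least
$$\pi-\epsilon B/4\ge(1-\epsilon/2)\pi\ge\pi/(1+\epsilon).\qquad∎$$

### 3.4. Some Special Cases

All three algorithms below succeed with high probability.

**3.4.1. Additive Profit Error.** Apply Theorem 2 once, with accuracy $\epsilon/2$ and the power of two $B\in[P_{\rm tot},2P_{\rm tot})$. On any tree, this takes $\tilde O(n+\epsilon^{-3/2})$ time. Every efficient point is matched within a factor $1+\epsilon$ in cost and an additive loss of $\epsilon P_{\rm tot}$ in profit.

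**3.4.2. No Cost Error.** The analysis in [12] loses nothing in cost. We can retain this property in $\tilde O(n+\min\{\ell,1/\delta\}\epsilon^{-2})$ time. Compute every convolution exactly, which takes $O(\lambda^2)=\tilde O(\lambda/\epsilon)$ operations for length $\lambda$.

The error term of Claim 1 then vanishes, the last term of (3) becomes $1/X$, and the factor in (6) disappears. The total increase in cost is at most $Q(J+3)/X<1$. As costs are integers, the returned subtree costs at most $\gamma$.

**3.4.3. Small or Equal Profits.** SubtreeE($0$) can also be solved in $\tilde O(P_{\rm tot}\epsilon^{-1/2})$ time. For equal profits, which may be scaled to one, this is $\tilde O(n\epsilon^{-1/2})$.

Let $B$ be the least power of two that is at least $1/\epsilon$. If $B<P_{\rm tot}$, Theorem 3 with $\delta=B/P_{\rm tot}$ covers the profits above $B$ within the stated time. For profits up to $B$, run Step 2 alone, with $N=B$ and $\eta=\epsilon/(2D)$, storing only the points of the input lists. Their first coordinates are integers. Applied to a derivation whose terminals are inputs, (6) therefore loses no profit and at most a factor $1+\epsilon$ in cost. The time bound follows from Lemmas 1 and 2(c).

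## 4. CONCLUSIONS

For efficient points that collect a fixed fraction of the total profit, the size of the tree and the required accuracy contribute separate terms to the running time, up to logarithmic factors. Under SETH, no such separation is possible for the whole efficient set of an arbitrary tree. Table 1 lists the bounds. We leave open a deterministic version of Theorem 3 and its extension to the Kalmanson matrices considered in [12].

TABLE 1. Running times. All rows but the first are randomized.

| Efficient points covered | Guarantee | Time |
|---|---|---|
| All [12] | $\epsilon$-approximation | $O(n^2\epsilon^{-1}\log P_{\rm tot})$ |
| Profit at least $\delta P_{\rm tot}$ | $\epsilon$-approximation | $\tilde O(n+\delta^{-1}\epsilon^{-3/2})$ |
| All | $\epsilon$-approximation | $\tilde O(n+\min\{\ell\epsilon^{-3/2},P_{\rm tot}\epsilon^{-1/2}\})$ |
| All | Cost factor $1+\epsilon$, profit loss $\epsilon P_{\rm tot}$ | $\tilde O(n+\epsilon^{-3/2})$ |
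| Profit at least $\delta P_{\rm tot}$ | $\epsilon$-approximation without cost error | $\tilde O(n+\min\{\ell,1/\delta\}\epsilon^{-2})$ |
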